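# The Price of Low Switching in Continuous Semantic Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic cache for a large language model (LLM) pays for every entry it inserts, so existing learning algorithms change the cache rarely. Atalar et al. obtain $\tilde O(\sqrt T)$ regret in a continuous query space this way, assuming that queries concentrate on a bounded number of centers. We remove that assumption and determine the minimax regret, up to logarithmic factors, as a function of the insertion budget $S$. For fixed cache size and any fixed approximation factor it is
$$\tilde\Theta\big(\min\{T^{\vartheta},\ T/\sqrt S+T^{2/3}\}\big).$$
In intrinsic dimension $p$ and unrestricted embedding dimension, $\vartheta=\frac{3p+2}{4p+4}$ for Gaussian-kernel costs and $\vartheta=\frac{p+1}{p+2}$ for Lipschitz costs. Thus $\sqrt T$ regret is impossible, and low switching is polynomially suboptimal when $p>2$ or $p>1$, respectively. In those cases a rate-optimal policy needs $\tilde\Omega(T^{2/3})$ insertions, because an insertion also measures the cost of a query that the learner chooses. If such measurements need not occupy a cache slot, $\tilde\Theta(\sqrt T)$ regret returns in every dimension, for every approximation factor above one.

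## 1 Introduction

A semantic cache answers a query with the stored response to a similar query. Which responses are worth storing depends on arrival probabilities and serving costs, and both must be learned. Atalar et al. [1] formulate this problem over a continuous embedding space. They estimate costs by kernel ridge regression (KRR) and update the cache in a few stages, since each new entry requires an LLM call. Their $\tilde O(\sqrt T)$ regret bound needs a bounded number of centers to cover the arrivals at radius $O(1/\sqrt t)$. Without this assumption, they anticipate a nearly linear rate in high dimension.

We ask how far the guarantee can be pushed without the assumption. The answer depends on a feature of the model that the algorithms of [1] do not use. The LLM call that fills a cache entry also reveals a sample of that query's cost. A learner can therefore **replay** a query by evicting it and inserting it again.

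Replays matter because the loss of a query is the minimum of its mean serving cost and its mismatch cost. This is nonlinear in the mean, so single noisy samples of many different queries cannot simply be averaged. Repeated samples of a few queries suffice, but a continuous stream does not supply them. We show that **the switching budget determines the regret exponent**, and we find the whole trade-off.

### 1.1 Related Work

**Learning-Based Semantic Caching.** For $m$ discrete queries, Liu et al. [10] obtain $\tilde O(\sqrt{mT})$ regret with $O(m\log\log T)$ switches. The continuous model is from [1]. Its multi-turn extension [2] also uses a low-switching design, and has square-root regret when conversation states recur. These guarantees are upper bounds. We know of no published lower bound that relates regret to insertions in the continuous model.

**Learning with Limited Switching.** With a fixed number of arms, $O(\log\log T)$ stages give near-optimal regret in stochastic bandits [4, 14] and in nonparametric contextual bandits [8]. Our arrivals are also i.i.d., yet polynomially many switches are necessary. The exponent $2/3$ is familiar from adversarial bandits with switching costs [5] and from paid observations [13]. Our learner receives a free cost observation in every round, so the lower bound must show that these cannot replace the paid ones.

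**Nonsmooth Functionals and Nested Expectations.** Our lower bound uses priors with matching moments, following Lepski, Nemirovski and Spokoiny [9], Cai and Low [3], and Wu and Yang [17]. Our replay estimator is a form of randomized multilevel Monte Carlo [12]. Multilevel methods have been applied to nested expectations and their optimization [6, 7], and Wang et al. [16] study adaptive resampling for functionals of infinite-armed bandits. Here the price of a sample is the unknown mean itself, and we control the number of samples and their total price together. Our regression bound is a standard application of [11]; see [15] for related links between intrinsic and effective dimension.

### 1.2 Our Contributions

**(1) A Tight Trade-off** (Section 3): We determine the minimax regret, up to logarithmic factors, jointly in the horizon, cache size, insertion budget and approximation factor.

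**(2) A Lower Bound for Every Constant Approximation Factor** (Section 4): We construct instances on which a fully labeled arrival stream reveals almost nothing about which cache is better, although the loss of a wrong choice is larger by an arbitrary constant factor.

**(3) Cache Selection without a Cost Model** (Section 5): We give a matching algorithm, `Replay-Select`, which needs no smoothness of the cost function.

All proofs are in the appendix.

## 2 System Model

### 2.1 Queries, Costs and Loss

Queries are drawn i.i.d. from a distribution $f$ on a compact subset $\mathcal X$ of the unit sphere of $\mathbb R^{d_e}$, with Euclidean distance $d$. The dimension $d_e$ is unrestricted. We allow atoms, as does the proof of [1, Lemma 3.1]. Each LLM call on $x$ returns an independent cost sample with mean $c(x)\in(0,1]$ and $R$-sub-Gaussian noise.

The mismatch function $\phi:\mathbb R_+\to[0,1]$ is non-decreasing and 2-Lipschitz. A cache is a set $\mathcal M\subseteq\mathcal X$ of at most $k$ queries, and its loss is
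$$\mathcal L(\mathcal M)=\mathbb E_{x\sim f}\,g_{\mathcal M}(x),\qquad g_{\mathcal M}(x)=\min\{c(x),\phi(d(x,\mathcal M))\},$$
where $\phi(d(x,\emptyset))=1$. Let $\mathcal M^*$ be an optimal cache.

**Intrinsic Dimension.** We use the lower-mass condition of [1], with its constant written as $1/K$:
$$f(\{y:d(x,y)\le r\})\ge r^p/K\qquad(x\in\mathcal X,\ 0<r\le1).\tag{1}$$
By packing, $\mathcal X$ has an $r$-net of size at most $K(2/r)^p$.

**Cost Classes.** In the *RBF class* of [1], $c$ has norm at most $B$ in the reproducing kernel Hilbert space of $\exp(-d(x,y)^2/2\ell^2)$. In the *Lipschitz class*, $c$ is $B$-Lipschitz. For a horizon $T\ge K^2$, define an effective dimension $D$ and a resolution $\sigma=(K/D)^{1/p}$ by
$$\begin{aligned}
\text{RBF:}\quad&D=K^{\frac1{p+1}}T^{\frac p{2p+2}},&&\text{so that }\sigma=D/\sqrt T;\\
\text{Lipschitz:}\quad&D=K^{\frac2{p+2}}T^{\frac p{p+2}},&&\text{so that }\sigma=\sqrt{D/T}.
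\end{aligned}\tag{2}$$
In both cases $\sigma\le1$ and $K\le D\le T$.

### 2.2 Policies and Regret

A policy knows $\mathcal X$, $\phi$, $T$ and the class parameters, but not $f$ or $c$. It starts from $\mathcal M_0=\emptyset$. In round $t$ it chooses $\mathcal M_t$ and observes one cost sample for each *insertion* $u\in\mathcal M_t\setminus\mathcal M_{t-1}$. It also sees an arrival $x_t$ and may call the LLM on it. For $\alpha\ge1$,
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\mathcal L(\mathcal M_t)-\alpha\mathcal L(\mathcal M^*)+\sum_{u\in\mathcal M_t\setminus\mathcal M_{t-1}}c(u)\Big].$$
This is the regret of [1, Section 5.1], except that the comparator there is the best cache $\mathcal M^*_{\mathcal N_T}$ among observed queries. All our bounds hold for both comparators.

A policy has *budget* $S$ if it never makes more than $S$ insertions. Let $\mathfrak R(T,S)$ be the minimax regret of such policies over all instances that satisfy (1) and lie in the chosen cost class.

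We also consider a variant with **off-cache calls**. Here the policy may call the LLM on further queries without inserting them, any number of times per round. Each such call on $x$ is charged $c(x)$ and counts against $S$.

## 3 Minimax Regret under an Insertion Budget

Fix $p,B,R,\ell>0$ and $\bar\alpha\ge1$. Hidden constants depend only on these parameters, and tildes hide powers of $\log T$.

**Theorem 3.1 (Regret–insertion trade-off).** *Let $T$ be sufficiently large, $5k\le K\le\sqrt T$, $1\le\alpha\le\bar\alpha$ and $S\ge k\lceil\log_2\log_2T\rceil$. Put $\eta=\max\{\alpha-1,(k/T)^{1/3}\}$. For either cost class,*
$$\mathfrak R(T,S)=\tilde\Theta\Bigg(\min\Bigg\{\underbrace{\sqrt{DT}}_{\text{Regression}},\ \ \underbrace{T\sqrt{k/S}}_{\text{Budget}}+\underbrace{T^{2/3}}_{\text{Displacement}}+\underbrace{\sqrt{kT/\eta}}_{\text{Replay cost}}\Bigg\}\Bigg).$$
*With off-cache calls, the same holds with the displacement term deleted.*

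The first branch is the regret of learning $c$ from the stream. The second is the regret of replaying, which has three limits: replays use up the budget, push useful entries out of the cache, and must be paid for.

For fixed $k,K,\alpha$, the rates are as follows, up to logarithms.

| Budget | RBF, $p>2$ | Lipschitz, $p>1$ |
|---|---|---|
| $\log\log T\lesssim S\le T/D$ | $T^{(3p+2)/(4p+4)}$ | $T^{(p+1)/(p+2)}$ |
| $T/D\le S\le T^{2/3}$ | $T/\sqrt S$ | $T/\sqrt S$ |
| $S\ge T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |
| $S\ge T$, off-cache calls, $\alpha>1$ | $\sqrt T$ | $\sqrt T$ |

For smaller $p$ and no off-cache calls, low switching is optimal.

**Comparison to the Clustered Bound.** Theorem 5.1 of [1] cannot be extended to all instances satisfying (1), uniformly in $d_e$, by any algorithm and for any constant $\alpha$. On the other hand, the nearly linear regret anticipated there is avoidable. With enough switching, the exponent is at most $2/3$ in every dimension.

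The next result covers operators who can cache only queries they have seen.

**Corollary 3.2 (Caching past arrivals only).** *Restrict insertions and off-cache calls to past arrivals.*

*(a) Theorem 3.1 holds unchanged on the subclass of instances in which each entry of some optimal cache has arrival probability at least $T^{-1/2}$.*

*(b) Suppose $\phi(2r)\le2\phi(r)$, as for the clipped linear function of [1]. Fix $\alpha>2$ and let $k\le\sqrt T$. For arbitrary $f$ and measurable $c$, without (1), regret $\tilde O(T^{2/3}+\sqrt{kT})$ is achievable, with constants depending on $\alpha$. With off-cache calls, regret $\tilde O(\sqrt{kT})$ is achievable.*

**Scope.** As in [1], $\mathcal L$ evaluates a cache under the ideal choice between reuse and an LLM call. Our results therefore concern choosing the cache, and we claim no upper bound for a loss that also charges routing errors, such as that of [2]. Our algorithms search over caches exhaustively. The hard instances use a hinge mismatch function, and their embedding dimension grows with $T$. Their noise is sub-Gaussian, as in [1], but can make an individual cost sample negative. Remark A.1 avoids this for $\alpha=1$.

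## 4 Lower Bound for Policies with an Insertion Budget

Define
$$\epsilon=\min\Big\{\sqrt{D/T},\ \max\big\{\sqrt{k/S},\ T^{-1/3},\ \sqrt{k/(\eta T)}\big\}\Big\},\tag{3}$$
omitting $T^{-1/3}$ when off-cache calls are allowed.

**Theorem 4.1 (Lower bound).** *Under the conditions of Theorem 3.1, every policy with budget $S$ has regret $\Omega(T\epsilon/\log^2T)$ on some instance. This holds against $\mathcal M^*_{\mathcal N_T}$, and even if the policy knows $f$ and is shown all $T$ arrivals in advance, each with a cost sample.*

### 4.1 The Hard Instances

We need two cost distributions that look alike under noise but differ greatly after truncation.

**Lemma 4.2 (Matching moments).** *Let $q\ge1$ be an integer, $a>0$, $\beta\in(0,1)$ and $h=\beta a/(5q^2)$. There are distributions $\mu_0,\mu_1$ on $[0,a]$ with equal moments up to order $q$ such that $\mu_0(\{0\})\ge1-\beta$ and $\mu_1([h,a])=1$.*

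**Parameters.** Let $B_0=B$ for the Lipschitz class and $B_0=Be^{-1/(2\ell^2)}/\ell$ for the RBF class. Set
$$\gamma=\min\{\tfrac1{16},\tfrac{B_0}8\},\quad c_1=\min\{\tfrac\gamma8,\tfrac R{24}\},\quad a=c_1\epsilon,\quad q=\lceil\log_2(8T)\rceil,\quad\beta=\tfrac1{80\alpha},$$
$$h=\frac{\beta a}{5q^2},\qquad b=\frac h{160\max\{\eta,\epsilon\}},\qquad m=\Big\lfloor\frac D{5k}\Big\rfloor.$$
Then $h\le a\le\gamma/8$, $0<b\le\gamma/16$ and $m\ge D/(10k)$.

**Queries.** There are $k$ *blocks*. Each has three *hubs* $z,u_0,u_1$ and two *clusters*, numbered 0 and 1, of $m$ *leaves* each. Every hub has probability $1/(5k)$ and every leaf has probability $1/(5km)$. Within a block, the mismatch costs from the hubs are:

| | Any hub | Leaf of cluster 0 | Leaf of cluster 1 |
|---|---|---|---|
| $u_0$ | $0$ | $b$ | $b+h$ |
| $u_1$ | $0$ | $b+h$ | $b$ |
| $z$ | $0$ | $1/8$ | $1/8$ |

Between different blocks, every mismatch cost is at least $1/16$.

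**Costs.** Draw independent fair bits $\omega_1,\dots,\omega_k$. Hubs cost $\gamma$, without noise. A leaf $x$ of block $j$ costs $b+\theta_x$. Given the bits, the $\theta_x$ are independent, with law $\mu_1$ in cluster $\omega_j$ and law $\mu_0$ in the other cluster. A call on $x$ returns $b+R\xi$, where $\xi\in\{-1,1\}$ has mean $\theta_x/R$.

**Lemma 4.3 (Embedding).** *These instances can be realized on one set $\mathcal X$, with $\phi(r)=\min\{1,(r^2/2-7/8)_+\}$, so that (1) holds and $c$ belongs to the chosen class for every outcome of $(\omega,\theta)$.*

### 4.2 Why Replays Are Necessary

Call block $j$ *correct* in a cache if its only cached query is its hub $u_{\omega_j}$. Let $\mathcal M^\omega$ be the cache in which every block is correct.

**Lemma 4.4 (Loss of a cache).** *If $\mathcal M$ has $W$ incorrect blocks and contains $N$ leaves, then*
$$5k\,\mathcal L(\mathcal M)\ge2bk+hW+\gamma N/2.$$
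*Moreover, $\mathbb E\,\mathcal L(\mathcal M^\omega)\le(2b+\beta h)/5$, and every optimal cache consists of hubs.*

Let $W_j$ count the rounds in which block $j$ is incorrect. Let $N_j$ count the insertions of its leaves, together with any off-cache calls on them.

**Lemma 4.5 (Err or replay).** *Let $N_0=R^2/(32a^2)$. For every policy as in Theorem 4.1 and every $j$,*
$$\Pr(W_j\ge T/2)+\Pr(N_j>N_0)\ge1/4.$$

A policy must therefore either leave many blocks incorrect or replay their leaves many times. Lemma 4.4 gives the price of each choice.

## 5 Matching Algorithms

Both algorithms choose from a candidate set $\mathcal U$ with $\ln(|\mathcal U|+1)=O(\log T)$. Let $\mathcal L_{\mathcal U}$ be the least loss of a cache contained in $\mathcal U$. In this section, regret is measured against $\alpha\mathcal L_{\mathcal U}$.

### 5.1 Regression with Low Switching

The first policy fits $c$ to the stream and updates the cache on the doubly logarithmic schedule of [4].

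**Theorem 5.1 (Low switching).** *Under the conditions of Theorem 3.1, a policy with budget $k\lceil\log_2\log_2T\rceil$ has regret $\tilde O(\sqrt{DT})$.*

### 5.2 Algorithm Design of `Replay-Select`

The second policy refines lower confidence bounds on the costs of randomly chosen arrivals. It refines a query less often when the query appears expensive, and it stops once the relative error is small.

**Algorithm 1** `Replay-Select`

1. **Input:** $\mathcal U$, accuracies $0<\epsilon\le\rho\le1/6$, confidence $\delta$.
2. Set $s_j=2^{-j}$, $J=\lceil\log_2(1/\epsilon)\rceil$, $\Lambda=k\ln(|\mathcal U|+1)+\ln(10/\delta)$, $n=\lceil12J^2\Lambda/(\rho\epsilon)\rceil$ and $A=\lceil8R^2\ln(10nJ/\delta)\rceil$.
3. Collect $n$ arrivals $x_i$. For each, draw $V_i$ uniformly from $[0,1]$ and set $\underline c_{i,0}=0$.
4. For each $i$, and for $j=1,\dots,J$:
   - Set $\pi_{i,j}=s_j^2/(\underline c_{i,j-1}+s_j+\epsilon/\rho)$.
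   - If $s_{j-1}\le\rho\,\underline c_{i,j-1}$ or $V_i>\pi_{i,j}$, stop refining $i$.
   - Otherwise *execute level $j$*: let $\bar C$ be the mean of the first $A4^j$ replays of $x_i$, and set $\underline c_{i,j}=\max\{\underline c_{i,j-1},\bar C-s_j/2\}$. Equal queries share their replays.
5. Define
$$G_i(y)=\sum_{j\text{ executed}}\frac{\min\{\underline c_{i,j},y\}-\min\{\underline c_{i,j-1},y\}}{\pi_{i,j}}.$$
6. **Return** a cache $\hat{\mathcal M}\subseteq\mathcal U$ minimizing $\hat{\mathcal L}(\mathcal M)=\frac1n\sum_iG_i(\phi(d(x_i,\mathcal M)))$.

### 5.3 Theoretical Results for `Replay-Select`

**Theorem 5.2 (Regret with replays).** *Let $f$ and the measurable cost $c$ be arbitrary, and let $k\le T$. For every $\epsilon\in[1/T,1/6]$, a policy with budget $O(k\epsilon^{-2}\log^5T)$ has regret*
$$\tilde O\Big(T\epsilon+\frac1{\epsilon^2}+\frac k{\epsilon\min\{1,\alpha-1+\epsilon\}}\Big).$$
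*With off-cache calls, the middle term is absent.*

The theorem rests on the following lemma. For constant $\rho$, the algorithm makes $\tilde O(k/\epsilon^2)$ replays but pays only $\tilde O(k/\epsilon)$ for them.

**Lemma 5.3 (Accuracy, number and cost of replays).** *Algorithm 1 replays no query more than $4A/\epsilon^2$ times. On an event $\mathcal E$ of probability at least $1-\delta$, it makes at most $S_0=2nAJ\rho/\epsilon$ replays and*
$$\mathcal L(\hat{\mathcal M})\le(1+12\rho)\mathcal L_{\mathcal U}+20\epsilon.$$
*The total charge $Z$ for its replays satisfies $\mathbb E[Z\mathbf 1_{\mathcal E}]\le2AJn$.*

## 6 Conclusion

In a continuous query space, cache insertions provide information that the arrival stream does not. We determined the resulting trade-off between regret and switching, and showed that low switching is polynomially suboptimal beyond a small intrinsic dimension. We leave open the trade-off for the clipped linear mismatch function alone, and for nonnegative cost samples when $\alpha>1$.

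## A Appendix

### A.1 Proofs for the Lower Bound

**Proof of Lemma 4.2.** Let $\tau=\beta/5$. Lagrange interpolation at the $q+1$ nodes $\tau,1^2,\dots,q^2$ gives weights $\lambda_t$ such that $P(0)=\sum_t\lambda_tP(t)$ for every polynomial $P$ of degree at most $q$. Here $\lambda_\tau=\prod_{i=1}^q i^2/(i^2-\tau)>0$, and
$$|\lambda_{j^2}|=\frac\tau{j^2-\tau}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac\tau{j^2-\tau}\cdot\frac{2\,(q!)^2}{(q-j)!\,(q+j)!}\le\frac{5\tau}{2j^2}.$$
So the negative weights have total magnitude at most $5\tau=\beta$.

The positive measures $\delta_0+\sum_t\lambda_t^-\delta_t$ and $\sum_t\lambda_t^+\delta_t$ have equal moments of orders $0,\dots,q$. Their common mass lies in $[1,1+\beta]$. Normalize them and rescale the line by $a/q^2$. □

**Proof of Lemma 4.3.** *Geometry.* Let $r=\sigma/2$. For one block, take vectors $\tilde z,\tilde u_0,\tilde u_1,y_0,y_1$ with the following Gram matrix.

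- The first three have squared norm $15/16$ and pairwise inner products $1/16$.
- Each $y_\nu$ has squared norm $15/16-r^2$.
- $\langle\tilde u_\nu,y_\nu\rangle=1/8-b$ and $\langle\tilde u_\nu,y_{1-\nu}\rangle=1/8-b-h$.
- All other entries vanish.

The diagonal entries are at least $11/16$, and the absolute off-diagonal row sums are at most $3/8$. The matrix is therefore positive definite, and the vectors exist.

Place different blocks in orthogonal subspaces. Take further orthonormal vectors $e_H$, $e_L$ and one $e_x$ per leaf, all orthogonal to these subspaces. Embed a hub $w$ as $e_H/4+\tilde w$, and a leaf $x$ of cluster $\nu$ as $e_L/4+y_\nu+re_x$. These are unit vectors with nonnegative inner products, so
$$\phi(d(x,x'))=(1/8-\langle x,x'\rangle)_+.$$
This gives the table. Inner products between blocks are at most $1/16$, so their mismatch costs are at least $1/16$.

*Lower mass.* A hub has mass $1/(5k)\ge1/K$. So does a cluster, and a cluster has diameter at most $\sqrt2\,r<\sigma$. For radii below $\sigma$, a single leaf suffices, since its mass is at least $1/D=\sigma^p/K$. This proves (1).

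*Lipschitz class.* Leaves of one cluster are at distance $\sigma/\sqrt2$, and their costs differ by at most $a\le c_1\sigma$. All other pairs are at distance more than 1, and their costs differ by at most $\gamma$. Both ratios are at most $B$.

*RBF class.* We have $c(x)=\langle v,x\rangle$ for $v=4\gamma e_H+4be_L+\sum_x\theta_xe_x/r$. By (2) and (3),
$$\|v\|^2\le32\gamma^2+\frac{2kma^2}{r^2}\le32\gamma^2+\frac{2a^2T}D\le32\gamma^2+2c_1^2\le B_0^2.$$
The power series of the kernel gives a feature map whose degree-one component is $e^{-\|x\|^2/(2\ell^2)}x/\ell$. On the sphere, $c$ therefore has norm at most $\ell e^{1/(2\ell^2)}\|v\|\le B$.

Finally, all costs lie in $(0,\gamma]$. The noise is centered and lies in an interval of length $2R$, so it is $R$-sub-Gaussian. □

**Proof of Lemma 4.4.** All costs are at most $1/16$, so an entry never helps another block. Measure each block's contribution to the loss in units of $1/(5k)$. There are three kinds of block.

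- A *bare* block has no cached hub. It contributes at least $\gamma$, because no entry helps $z$.
- A *simple* block has exactly one cached query, a hub. It contributes at least $2b$. If it is incorrect, it contributes at least $2b+h$, because $\theta_x\ge h$ throughout cluster $\omega_j$.
- A *crowded* block has a cached hub and at least one other cached query.

Let $n_0$ and $n_2$ be the numbers of bare and crowded blocks. Since $|\mathcal M|\le k$, we have $n_2\le n_0$ and $N\le n_0$. Hence
$$5k\mathcal L(\mathcal M)\ge\gamma n_0+2b(k-n_0-n_2)+h(W-n_0-n_2)\ge2bk+hW+(\gamma-4b-2h)n_0.$$
The first claim follows because $4b+2h\le\gamma/2$.

A correct block contributes $2b$ plus the average of $\min\{\theta_x,h\}$ over its $\mu_0$-cluster. That average has mean at most $\beta h$, which gives the second claim.

For the last claim, note that a block with a cached hub contributes at most $2(b+a)<\gamma/2$. If a bare block holds a leaf, replacing the leaf by a hub of that block lowers the loss. If bare blocks exist and all are empty, there is a free slot or a crowded block. Using the free slot, or a surplus slot of the crowded block, for a hub of a bare block again lowers the loss. An optimal cache therefore has no bare block, and so consists of one hub per block. □

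**Proof of Lemma 4.5.** Call the $T$ arrivals and their cost samples the *log*. Call the calls counted by $N_j$ *probes*.

*Step 1: The log hides $\omega_j$.* Condition on the arrivals, and consider a leaf that arrives $n$ times. Given $\theta$, its signs have density $\prod_{i\le n}(1+\xi_i\theta/R)$ with respect to the uniform law on $\{-1,1\}^n$. Expand this product in the orthonormal basis of monomials in $\xi$, and average over $\theta\sim\mu_0$ or $\theta\sim\mu_1$. The terms of degree at most $q$ agree. The squared $L^2$ distance between the two mixture densities is thus at most
$$\sum_{l>q}\binom nl(a/R)^{2l}.$$

Now $n$ is binomial with parameters $T$ and $w=1/(5km)\le2/D$. So $\mathbb E\binom nl\le(Tw)^l$, while $Tw(a/R)^2\le2c_1^2/R^2\le1/4$. The displayed sum has mean at most $4^{-q}$. The expected total variation distance for this leaf is therefore at most $2^{-q}/2$.

Given the arrivals and $\omega_j$, the data of the $2m$ leaves of block $j$ are independent. The laws of the log under $\omega_j=0$ and $\omega_j=1$ are thus within total variation $m2^{-q}\le1/8$.

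*Step 2: Uninformative probes.* Let $P''$ be the experiment in which every probe returns a fair sign. In $P''$, all information about $\omega_j$ is in the log, so any guess of $\omega_j$ is right with probability at most $9/16$. Consider the guess $\nu$ for which block $j$ holds exactly $\{u_\nu\}$ in more than half of the rounds, guessing arbitrarily if there is none. It is right whenever $W_j<T/2$. Hence $P''(W_j<T/2)\le9/16$.

*Step 3: Few probes.* Let $P'$ be the experiment in which the first $\lfloor N_0\rfloor$ probes are genuine and later ones return fair signs. The event $E=\{W_j<T/2,\ N_j\le N_0\}$ has the same probability under $P'$ as in the true experiment.

A sign with mean $t$ has KL divergence at most $t^2$ from a fair sign. The chain rule, applied conditionally on $(\omega,\theta)$, gives
$$\mathrm{KL}(P'\|P'')\le N_0a^2/R^2=1/32.$$
By Pinsker's inequality, $\Pr(E)\le9/16+1/8<3/4$. □

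**Proof of Theorem 4.1.** We bound the regret averaged over $(\omega,\theta)$. Every inserted leaf costs at least $b$ and occupies a slot for at least one round. Also $2b(\alpha-1)\le h/80$ and $\alpha\beta h=h/80$. Lemma 4.4 therefore gives
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac h{5k}\sum_j\mathbb EW_j+\Big(\frac\gamma{10k}+b\Big)\sum_j\mathbb EN_j-\frac{hT}{200}.\tag{4}$$
With off-cache calls, (4) holds without the coefficient $\gamma/(10k)$.

We claim that the positive terms of (4) total at least $hT/80$. If $\sum_j\Pr(W_j\ge T/2)\ge k/8$, the first term suffices. Otherwise Lemma 4.5 and $c_1\le R/24$ give
$$\sum_j\mathbb EN_j\ge kN_0/8\ge2k/\epsilon^2.$$
By (3), one of the following holds.

- **Budget:** $\epsilon\le\sqrt{k/S}$. Then $\sum_j\mathbb EN_j\ge2S$, which is impossible.
- **Displacement** (only without off-cache calls): $\epsilon\le T^{-1/3}$. Then $\frac\gamma{10k}\sum_j\mathbb EN_j\ge\gamma/(5\epsilon^2)\ge\gamma T\epsilon/5\ge hT/80$.
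- **Replay cost:** $\epsilon\le\sqrt{k/(\eta T)}$. Since $\eta^3\ge k/T$, we have $\epsilon\le\eta$, so $b=h/(160\eta)$. Then $b\sum_j\mathbb EN_j\ge2b\eta T=hT/80$.

This proves the claim. The average regret is at least $3hT/400=\Omega(T\epsilon/\log^2T)$.

The argument used the comparator only through $\mathcal L(\mathcal M^*)\le\mathcal L(\mathcal M^\omega)$. The same inequality holds for $\mathcal M^*_{\mathcal N_T}$ unless an entry of $\mathcal M^\omega$ never arrives. That event has probability at most $ke^{-T/(5k)}\le ke^{-\sqrt T}$, and it changes the bound by $o(1)$. □

*Remark A.1.* For $\alpha=1$, take $b=\gamma/16$ and replace $R$ by $\min\{R,b\}$ throughout. All cost samples then lie in $[0,1]$. Inequality (4) still holds, and the last case gives $2b\eta T\ge\gamma\epsilon T/8\ge hT/80$. So the bound is unchanged.

### A.2 Proofs for the Algorithms

**Proof of Theorem 5.1.** *Step 1: Regression.* We show that $n\le T$ labeled arrivals give an estimate $\hat c$ with
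$$\mathbb E\|\hat c-c\|_{L^2(f)}^2=O(D/n).$$
Fix a $\sigma$-net, of size $N\le2^pD$.

For the Lipschitz class, average the samples in each Voronoi cell, and predict 0 in empty cells. Given the arrivals, the mean squared error in a cell with $n_i$ samples is at most $4B^2\sigma^2+(1+2R^2)/(n_i+1)$. A cell of mass $w_i$ satisfies $\mathbb E[w_i/(n_i+1)]\le1/n$. The total error is $O(\sigma^2+N/n)=O(D/n)$.

For the RBF class, we use [11, Theorem 1] in the Hilbert-space form noted there. It implies the following. Suppose the features have norm at most 1 and uncentered covariance $\Sigma$, the target has norm at most $B$, and the noise variance is at most $R^2$. Then KRR with penalty $\lambda\ge1/n$ on the averaged squared loss satisfies
$$\mathbb E\|\hat c-c\|_{L^2(f)}^2\le4\lambda B^2+\frac{2R^2}n\operatorname{Tr}[(\Sigma+\lambda)^{-1}\Sigma].$$

Every feature vector is within $\sigma/\ell$ of the span of the net's $N$ feature vectors. The operator $(\Sigma+\lambda)^{-1}\Sigma$ is dominated by both $I$ and $\Sigma/\lambda$. Splitting its trace over that span and its orthogonal complement bounds it by $N+\sigma^2/(\ell^2\lambda)$. Take $\lambda=D/n$. Then $\sigma^2/\lambda\le D$ by (2), and the error is $O(D/n)$.

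*Step 2: Cache selection.* Clip $\hat c$ to $[0,1]$. On $n$ further arrivals, minimize the empirical loss with $\hat c$ in place of $c$ over caches in $\mathcal U$. Replacing $c$ by $\hat c$ changes each population loss by at most $\|\hat c-c\|_{L^1(f)}$. There are at most $(|\mathcal U|+1)^k$ caches. By Hoeffding's inequality, the expected excess loss is
$$O\big(\sqrt{D/n}+\sqrt{k\log T/n}\big)=\tilde O(\sqrt{D/n}).$$

*Step 3: Stages.* Let $H=\lceil\log_2\log_2T\rceil$ and $t_j=2\lceil T^{1-2^{-j}}\rceil$, so that $t_H\ge T$. Call the LLM on every arrival, and keep the cache empty through round $t_1=O(\sqrt T)$. After each round $t_j<T$, install the cache of Step 2 with $n=t_j/2$. The next stage has regret $\tilde O(t_{j+1}\sqrt{D/t_j})=\tilde O(\sqrt{DT})$. There are at most $H$ stages and $kH$ insertions. □

**Proof of Lemma 5.3.** The per-query bound follows from $4^J\le4/\epsilon^2$.

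Attach an infinite sequence of cost samples to each distinct sampled query. This defines $\underline c_{i,j}$ and $\pi_{i,j}$ for all $j\le J$, independently of the $V_i$. By the sub-Gaussian tail bound, all $nJ$ sample means are within $s_j/2$ of their expectations, except with probability $2nJe^{-A/(8R^2)}\le\delta/5$. In that case
$$c(x_i)-s_j\le\underline c_{i,j}\le c(x_i)\qquad(1\le i\le n,\ 0\le j\le J).\tag{5}$$
In Steps 1–3 we condition on arrivals and sample sequences that satisfy (5). Only the independent $V_i$ remain random.

*Step 1: One query.* Drop the index $i$. Call level $j$ *admissible* if $s_{j-1}>\rho\underline c_{j-1}$. The admissible levels form a nonempty initial segment $1,\dots,j_*$. The numbers $\pi_j\le1$ are non-increasing. So level $j$ is executed exactly when it is admissible and $V\le\pi_j$.

Fix $y\in[0,1]$, and put
$$g=\min\{c(x),y\},\qquad\Delta_j=\min\{\underline c_j,y\}-\min\{\underline c_{j-1},y\}.$$
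By (5), $0\le\Delta_j\le\min\{2s_j,g\}$.

- **Bias.** The mean telescopes to $\mathbb EG(y)=\min\{\underline c_{j_*},y\}$. This equals $g$ if $\underline c_{j_*}\ge y$. Otherwise $\underline c_{j_*}\le g$ and the bias is at most $s_{j_*}$. That is at most $\epsilon$ if $j_*=J$, and at most $\rho\underline c_{j_*}$ if $j_*<J$. Thus $0\le g-\mathbb EG(y)\le\rho g+\epsilon$.
- **Range.** At an admissible level, $\underline c_{j-1}<2s_j/\rho$ and $\epsilon\le2s_j$. So $\Delta_j/\pi_j\le2(2/\rho+1+2/\rho)\le10/\rho$, and $0\le G(y)\le10J/\rho$.
- **Second moment.** If $\Delta_j>0$, then $\underline c_{j-1}\le g$. Hence
$$\frac{\Delta_j^2}{\pi_j}=\frac{\Delta_j^2}{s_j^2}\Big(\underline c_{j-1}+\frac\epsilon\rho\Big)+\frac{\Delta_j^2}{s_j}\le4\Big(g+\frac\epsilon\rho\Big)+2g.$$
By Cauchy–Schwarz, $\mathbb EG(y)^2\le J\sum_{j\le j_*}\Delta_j^2/\pi_j\le6J^2(g+\epsilon/\rho)$.

*Step 2: Number and cost of replays.* Let $Q_i$ be the number of replays that index $i$ requests. Then
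$$\mathbb EQ_i\le\sum_{j\le J}A4^j\pi_{i,j}=\sum_{j\le J}\frac A{\underline c_{i,j-1}+s_j+\epsilon/\rho}.$$
This is at most $AJ\rho/\epsilon$. Since $c(x_i)\le\underline c_{i,j-1}+2s_j$, it also gives $c(x_i)\,\mathbb EQ_i\le2AJ$. Summing over $i$ proves the bound on $Z$.

The $Q_i$ are independent and at most $4A/\epsilon^2$, and their total mean is at most $S_0/2$. Chernoff's bound gives
$$\Pr\Big(\sum_iQ_i>S_0\Big)\le e^{-nJ\rho\epsilon/12}\le e^{-\Lambda}\le\delta/10.$$

*Step 3: Error from replaying.* We use Bernstein's inequality in the following form. An average of $n$ independent variables in $[0,H]$, whose second moments average at most $v$, is within $\sqrt{2v\Lambda/n}+H\Lambda/n$ of its mean, except with probability $2e^{-\Lambda}$.

Let $\bar{\mathcal L}(\mathcal M)=\frac1n\sum_ig_{\mathcal M}(x_i)$. By Step 1 and a union bound, except with probability $\delta/5$, every cache in $\mathcal U$ satisfies
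$$|\hat{\mathcal L}-\bar{\mathcal L}|\le(\rho\bar{\mathcal L}+\epsilon)+\sqrt{\epsilon(\rho\bar{\mathcal L}+\epsilon)}+\epsilon\le\tfrac32\rho\bar{\mathcal L}+3\epsilon.$$

*Step 4: Error from sampling.* Apply the same inequality, without conditioning, to $g_{\mathcal M}(x_i)\in[0,1]$ with $v=\mathcal L(\mathcal M)$. Except with probability $\delta/5$, every cache in $\mathcal U$ satisfies $|\bar{\mathcal L}-\mathcal L|\le(\rho\mathcal L+\epsilon)/2$.

Let $\mathcal E$ be the intersection of the four good events above. On $\mathcal E$, we have $|\hat{\mathcal L}-\mathcal L|\le3\rho\mathcal L+5\epsilon$ for every cache in $\mathcal U$. Therefore
$$(1-3\rho)\mathcal L(\hat{\mathcal M})\le(1+3\rho)\mathcal L_{\mathcal U}+10\epsilon,$$
and $\rho\le1/6$ gives the claim. □

**Proof of Theorem 5.2.** Run Algorithm 1 with
$$\delta=T^{-4},\qquad\rho=\max\{\epsilon,\min\{1/6,(\alpha-1)/12\}\}.$$
Then install $\hat{\mathcal M}$ for the remaining rounds. If the algorithm would exceed $S_0$ replays, stop it and keep the cache empty. The budget is $S_0+k=O(k\epsilon^{-2}\log^5T)$.

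*Replays by insertion.* Alternate two kinds of round. In the first, insert $k$ distinct queries that still need a replay, or all such queries if fewer remain. In the second, empty the cache. At most $S_0/k$ pairs of rounds insert $k$ queries. Once fewer than $k$ queries remain, each advances in every pair, so at most $4A/\epsilon^2$ further pairs are needed. Replaying thus takes $\tilde O(\epsilon^{-2})$ rounds. With off-cache calls, it takes one round.

*Regret.* Apart from the charges for LLM calls, each round spent collecting arrivals or replaying contributes at most 1. On $\mathcal E$, the charges contribute at most $2AJn+k$ in expectation. On $\mathcal E$, each later round contributes at most $32\epsilon$, because $12\rho\le\alpha-1+12\epsilon$. The complement of $\mathcal E$ contributes at most $\delta(T+S_0+k)=O(1)$. These bounds remain valid if the horizon ends before the algorithm does.

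Finally, $n=\tilde O(k/(\rho\epsilon))$ and $\rho\ge\min\{1,\alpha-1+\epsilon\}/13$, which gives the stated bound. □

### A.3 Proofs of the Main Results

**Proof of Theorem 3.1.** The lower bound is Theorem 4.1, since $T$ times the quantity (3) is within a factor 3 of the stated expression.

For the upper bound, let $\mathcal U$ be a $(1/T)$-net of size at most $K(2T)^p$. Then $\mathcal L_{\mathcal U}\le\mathcal L(\mathcal M^*)+2/T$. Theorem 5.1 gives the first branch. For the second, take
$$\epsilon=\max\big\{\sqrt{k/S}\,\log^3T,\ T^{-1/3},\ \sqrt{k/(\eta T)}\big\},$$
omitting $T^{-1/3}$ with off-cache calls. If $\epsilon>1/6$, the empty cache has regret at most $T\le6T\epsilon$.

Otherwise apply Theorem 5.2, whose budget is at most $S$ for large $T$. Its middle term, when present, is at most $T\epsilon$. We also have $\alpha-1+\epsilon\ge\eta$. Indeed, either $\eta=\alpha-1$, or $\eta=(k/T)^{1/3}=\sqrt{k/(\eta T)}\le\epsilon$. The last term is therefore at most $\bar\alpha k/(\epsilon\eta)\le\bar\alpha T\epsilon$. The regret is $\tilde O(T\epsilon)$, as required. □

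**Proof of Corollary 3.2.** Both policies insert or replay only past arrivals and members of $\mathcal U$. It suffices to build $\mathcal U$ from an initial segment of the stream and then start the policy.

*(a)* The first $\lceil2\sqrt T\ln T\rceil$ arrivals contain the given optimal cache, except with probability $k/T^2$. Using them as $\mathcal U$ adds $\tilde O(\sqrt T)$ regret, which the bound absorbs. The hard instances belong to the subclass by Lemma 4.4, since each hub has probability $1/(5k)\ge T^{-1/2}$.

*(b)* Let $\mathcal U$ consist of the first $n_0=\lceil\sqrt{kT}\rceil$ arrivals. For $u\in\mathcal M^*$, let $u'$ be its nearest point in $\mathcal U$. By exchangeability, a fresh query $x$ is strictly closer to $u$ than $u'$ is with probability at most $1/(n_0+1)$. So, except with probability $k/(n_0+1)$, we have $d(x,u')\le2d(x,u)$ for all $u\in\mathcal M^*$. Hence
$$\mathbb E\,\mathcal L_{\mathcal U}\le2\mathcal L(\mathcal M^*)+k/(n_0+1).$$
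Apply Theorem 5.2 with factor $\alpha/2>1$. Take $\epsilon=\max\{T^{-1/3},\sqrt{k/T}\}$, or $\epsilon=\sqrt{k/T}$ with off-cache calls. □
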